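# A Short Proof of the Limit Theorem for Partially Linear Additive Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Liu, Lu, Lian, Liu and Zhu (2022) on the profiled estimator in partially linear additive functional regression. The setting is theirs: fourth-moment conditions, eigenvalue decay of order $\alpha>1$, and smoothness of order $r\in[0,1]$ for both the regression function and the projections of the scalar covariates. One lemma on ridge regression yields both the prediction rate and the asymptotic normality of the linear part. Normality also holds at $r=0$, where the original theorem states only root-$n$ consistency. The same lemma shows that the jointly penalized estimator attains the same prediction rate, but has a bias that can exceed $n^{-1/2}$ in order.

*Key words and phrases:* Asymptotic normality; Functional data; Partial residuals; Ridge regression; RKHS.

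## 1. Introduction

Regression on a curve together with scalar covariates has been studied in several forms. Shin (2009) took both parts to be linear, whereas Aneiros-Pérez and Vieu (2006) left the functional part nonparametric. Between the two lies the continuously additive form of Müller et al. (2013) and McLean et al. (2014). Liu et al. (2022) combined it with a linear part, obtaining

$$
Y=\int_0^1F_0(t,X(t))\,dt+\mathbf Z^\top\boldsymbol\theta_0+\epsilon, \tag{1.1}
$$

where $\mathbf Z\in\mathbb R^p$ and $p$ is fixed.

Penalized estimation in a reproducing kernel Hilbert space (RKHS) was analyzed by Yuan and Cai (2010) and Cai and Yuan (2012) for the functional linear model, and by Wang and Ruppert (2015) for the additive model. Tian et al. (2021) obtained faster rates for the latter under extra smoothness. With scalar covariates and a linear functional part, Cui et al. (2020) established rates and asymptotic normality. Lei and Zhang (2020) gave nonasymptotic bounds for that model under independence and boundedness conditions, without a limit distribution. For (1.1), Theorem 1 of Liu et al. (2022) gives a prediction rate, root-$n$ consistency when the smoothness index $r$ is zero, and asymptotic normality when $0<r\le1$.

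Here we prove all three assertions by one argument. The profiled estimator of $\boldsymbol\theta_0$ is a least squares coefficient computed from the residuals of $p+1$ ridge regressions, so it depends only on the Gram matrix of those residuals. If $\delta_n^2$ is the prediction rate, this matrix is within $O_p(\delta_n^2)$ of the Gram matrix of the true errors. Since $\delta_n^2=o(n^{-1/2})$, the problem reduces to ordinary least squares in $p$ dimensions.

The proof needs one fourth-moment estimate, Chebyshev's inequality and the classical central limit theorem. It involves no exponential inequality, no conditioning on the design, no resolvent expansion and no case distinction in $r$. Nothing is quoted from the proofs of Liu et al. (2022). We have not had access to the supplement that contains them, and so make no line-by-line comparison.

The ingredients are known. Regression on partial residuals goes back to Robinson (1988) and Speckman (1988). That nuisance errors of order $o(n^{-1/4})$ are harmless in such a regression is a familiar principle; see Chernozhukov et al. (2018). Rescaling by the regularized covariance operator comes from Caponnetto and De Vito (2007) and Hsu et al. (2014), and the control of the empirical covariance by fourth moments follows Yuan and Cai (2010) and Cai and Yuan (2012). Our contribution is to arrange these ideas so that a single lemma covers the whole theorem.

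Section 2 states the result. Section 3 treats the jointly penalized estimator, which must be distinguished from the profiled one, and Section 4 concludes. Complete proofs follow in the Supplementary Material at the end of the paper.

We close with notation. The symbol $\mathbb P_n$ denotes the average over the sample, and $C$ is a constant, not depending on $n$, whose value may change. We write $(f\otimes g)h=\langle g,h\rangle f$, and use $\|\cdot\|_{op}\le\|\cdot\|_{hs}$ for the operator and Hilbert–Schmidt norms. Thus $\|f\otimes f\|_{hs}=\|f\|^2$. For i.i.d. copies of a square-integrable element $A$ of a separable Hilbert space, expanding the square gives

$$
E\|\mathbb P_nA-EA\|^2\le E\|A\|^2/n. \tag{1.2}
$$

## 2. The profiled estimator

Let $X(t)$ take values in $\mathcal X\subseteq\mathbb R$, and write $L^2=L^2([0,1]\times\mathcal X)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal H\subseteq L^2$ be an RKHS whose kernel and integral operator are both denoted by $K$. Put

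$$
U=\int_0^1K^{1/2}(\cdot,(t,X(t)))\,dt .
$$

Each $F\in\mathcal H$ has the form $K^{1/2}H$, where $H=K^{-1/2}F$ is the preimage of least norm. Then $\|F\|_{\mathcal H}=\|H\|$ and $\int_0^1F(t,X(t))\,dt=\langle H,U\rangle$. With $H_0=K^{-1/2}F_0$, the model reads

$$
Y=\langle H_0,U\rangle+\mathbf Z^\top\boldsymbol\theta_0+\epsilon .
$$

Set $T=E[U\otimes U]$ and $T_n=\mathbb P_n[U\otimes U]$. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $T$, with orthonormal eigenfunctions $e_j$.

For fixed $\boldsymbol\theta$, the criterion

$$
\mathbb P_n(Y-\langle H,U\rangle-\mathbf Z^\top\boldsymbol\theta)^2+\lambda\|H\|^2 \tag{2.1}
$$

is minimized by

$$
\widehat H(\boldsymbol\theta)=(T_n+\lambda I)^{-1}\mathbb P_n[(Y-\mathbf Z^\top\boldsymbol\theta)U].
$$

The final estimators of Liu et al. (2022), given by their (2.2) and (2.6), are

$$
\widehat{\boldsymbol\theta}=\operatorname*{argmin}_{\boldsymbol\theta}\ \mathbb P_n\big(Y-\langle\widehat H(\boldsymbol\theta),U\rangle-\mathbf Z^\top\boldsymbol\theta\big)^2,
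\qquad \widehat H=\widehat H(\widehat{\boldsymbol\theta}). \tag{2.2}
$$

The proof shows that this minimizer is unique with probability tending to one; otherwise any minimizer may be used. If $U^*$ is an independent copy of $U$ and $E^*$ is expectation over $U^*$, the prediction risk is

$$
E^*\langle\widehat H-H_0,U^*\rangle^2=\|T^{1/2}(\widehat H-H_0)\|^2 .
$$

We use the assumptions of Liu et al. (2022), written with

$$
\mathcal S_r=\Big\{\sum_ja_je_j:\ \sum_ja_j^2/s_j^r<\infty\Big\}.
$$

**(A1)** The observations are i.i.d., $E\|U\|^4+E\|\mathbf Z\|^4+E\epsilon^4<\infty$, and $E[\epsilon\mid X]=E[\epsilon\mid\mathbf Z]=0$.

**(A2)** For every $F\in\mathcal H$, with $H=K^{-1/2}F$, we have $E\langle H,U\rangle^4\le C(E\langle H,U\rangle^2)^2$.

**(A3)** $H_0\in\mathcal S_r$.

**(A4)** For $k=1,\dots,p$, the function $\gamma\mapsto E\big(Z_k-\int_0^1\gamma(t,X(t))\,dt\big)^2$ has a minimizer $\gamma_{0k}$ in $\mathcal H$, and $g_{0k}=K^{-1/2}\gamma_{0k}\in\mathcal S_r$.

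Let $\eta_k=Z_k-\langle g_{0k},U\rangle$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_p)^\top$. Define $\Sigma_1=E[\boldsymbol\eta\boldsymbol\eta^\top]$ and $\Sigma_2=E[\epsilon^2\boldsymbol\eta\boldsymbol\eta^\top]$.

**(A5)** $E\boldsymbol\eta=0$, and $E[\mathbf Z\mathbf Z^\top]$ and $\Sigma_1$ are positive definite.

**Theorem 1.** *Suppose that (A1)–(A5) hold with $r\in[0,1]$, and that $s_j\le Cj^{-\alpha}$ for some $\alpha>1$. Take $\lambda\asymp n^{-\alpha/((1+r)\alpha+1)}$, and put*

$$
\delta_n^2=n^{-(1+r)\alpha/((1+r)\alpha+1)} .
$$

*Then the estimators (2.2) satisfy*

$$
E^*\langle\widehat H-H_0,U^*\rangle^2+\lambda\|\widehat H-H_0\|^2=O_p(\delta_n^2), \tag{2.3}
$$

$$
\widehat{\boldsymbol\theta}-\boldsymbol\theta_0=\Sigma_1^{-1}\mathbb P_n[\boldsymbol\eta\epsilon]+O_p(\delta_n^2). \tag{2.4}
$$

*In particular, for every $r\in[0,1]$, we have $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|=O_p(n^{-1/2})$ and*

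$$
\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
$$

**Remark 1.** This contains Theorem 1 of Liu et al. (2022), which assumes $s_j\asymp j^{-\alpha}$. It adds normality at $r=0$, the order of the remainder in (2.4), and the bound $\|\widehat H-H_0\|^2=O_p(\lambda^r)$.

**Remark 2.** The conditional mean assumptions in (A1) are used only through $E[\epsilon U]=0$ and $E[\epsilon\mathbf Z]=0$. From (A5), we use only the invertibility of $\Sigma_1$. Neither $E[\epsilon\mid X,\mathbf Z]=0$ nor $E[\boldsymbol\eta\mid X]=0$ is needed.

## 3. Joint minimization and an example

Liu et al. (2022) also use the symbols $\widehat H$ and $\widehat{\boldsymbol\theta}$ for the minimizer of (2.1) in both arguments. That is a different estimator, because (2.2) omits the penalty when choosing $\boldsymbol\theta$. We denote the joint minimizer by $(\widetilde H,\widetilde{\boldsymbol\theta})$. Its behavior parallels the bias that Rice (1986) found for partial splines.

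**Theorem 2.** *Under the conditions of Theorem 1, (2.3) holds with $\widetilde H$ in place of $\widehat H$, and*

$$
\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0=\Sigma_1^{-1}\big(\mathbb P_n[\boldsymbol\eta\epsilon]+\lambda\mathbf b\big)+O_p(\delta_n^2),
\qquad \mathbf b=(\langle g_{0k},H_0\rangle)_{k=1}^p. \tag{3.1}
$$

*Consequently, $\sqrt n(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1})$ if and only if $\mathbf b=0$ or $r<1-1/\alpha$.*

The case $r=0$ always satisfies the last condition. The next example shows that the condition can fail, so the normality assertion for all $r\in(0,1]$ has to be read as a statement about (2.2).

**Example 1.** Let $\mathcal X=[-3,3]$ and $\phi_j(t)=\sqrt2\cos(j\pi t)$, and let $\zeta_1,\zeta_2,\dots$ be independent symmetric signs. Take

$$
X=\sum_{j\ge1}j^{-2}\zeta_j\phi_j,\qquad
K((t,x),(t',x'))=xx'\sum_{j\ge1}j^{-2}\phi_j(t)\phi_j(t').
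$$

Then $e_j(t,x)=x\phi_j(t)/\sqrt{18}$ and $U=\sum_jj^{-3}\zeta_je_j$. Hence $s_j=j^{-6}$, and (A2) holds with constant $3$.

Let $p=1$, $H_0=e_1$ and $Z=\zeta_1+\eta$, where $\eta$ and $\epsilon$ are standard normal and $\eta,\epsilon,X$ are independent. Then $g_{01}=e_1$, (A1)–(A5) hold with $r=1$, and $b=\Sigma_1=\Sigma_2=1$. For $\lambda=n^{-6/13}$, Theorem 1 gives $\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}N(0,1)$. In contrast, (3.1) gives

$$
\sqrt n(\widetilde\theta-\theta_0)=n^{1/26}(1+o_p(1)).
$$

## 4. Conclusion

Under (A1)–(A5) and polynomial eigenvalue decay, the prediction rate and the limit distribution of the profiled estimator both follow from one lemma on ridge regression. The additive structure matters only in the definition of $U$, so the proof applies unchanged when the functional part is linear. We have kept $p$ fixed and $\lambda$ deterministic, and have not addressed minimax lower bounds.

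## Supplementary Material

### S1. Proof of Theorem 1

Write $\delta=\delta_n$ and $T_\lambda=T+\lambda I$. The choice of $\lambda$ and the inequality $(1+r)\alpha>1$ give

$$
\lambda^{1+r}\asymp\frac{\lambda^{-1/\alpha}}{n}\asymp\delta^2,
\qquad n^{-1}\le\delta^2=o(n^{-1/2}). \tag{S.1}
$$

We consider $p+1$ regressions on $U$, of the form $V_k=\langle h_k,U\rangle+\xi_k$, where

$$
(V_0,h_0,\xi_0)=(Y-\mathbf Z^\top\boldsymbol\theta_0,\,H_0,\,\epsilon),
\qquad (V_k,h_k,\xi_k)=(Z_k,\,g_{0k},\,\eta_k),\quad 1\le k\le p.
$$

In each of them,

$$
h_k\in\mathcal S_r,\qquad E\xi_k^4<\infty,\qquad E[\xi_kU]=0 .
$$

The last identity follows from (A1) when $k=0$, and is the first-order condition for the minimization in (A4) when $k\ge1$. Denote the ridge fits and their residuals by

$$
\widehat h_k=(T_n+\lambda I)^{-1}\mathbb P_n[V_kU],\qquad
\widehat\xi_k=V_k-\langle\widehat h_k,U\rangle,
$$

and put $d_k=T_\lambda^{1/2}(\widehat h_k-h_k)$.

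**Lemma 1.** *For $0\le k,l\le p$,*

$$
\|d_k\|=O_p(\delta)\qquad\text{and}\qquad
\mathbb P_n[\widehat\xi_k\widehat\xi_l]=\mathbb P_n[\xi_k\xi_l]+O_p(\delta^2).
$$

*Proof.* Let $W=T_\lambda^{-1/2}U$. The projection of $U$ on $\operatorname{Ker}T$ has second moment zero, so $\|W\|^2=\sum_j\langle U,e_j\rangle^2/(s_j+\lambda)$ almost surely. Minkowski's inequality, (A2) and (S.1) give

$$
(E\|W\|^4)^{1/2}\le C\sum_j\frac{s_j}{s_j+\lambda}
\le C\int_0^\infty\frac{dx}{1+\lambda x^\alpha}
\le C\lambda^{-1/\alpha}\le Cn\delta^2 .
$$

Put $\Delta=\mathbb P_n[W\otimes W]-E[W\otimes W]$. Since $E[\xi_kW]=0$, (1.2) and the Cauchy–Schwarz inequality yield

$$
E\|\Delta\|_{hs}^2\le\frac{E\|W\|^4}{n}\le Cn\delta^4\to0,
\qquad
E\|\mathbb P_n[\xi_kW]\|^2\le\frac{(E\xi_k^4\,E\|W\|^4)^{1/2}}{n}\le C\delta^2. \tag{S.2}
$$

Also, $s_j+\lambda\ge s_j^r\lambda^{1-r}$ for $r\in[0,1]$, so

$$
\|\lambda T_\lambda^{-1/2}h_k\|^2=\sum_j\frac{\lambda^2\langle h_k,e_j\rangle^2}{s_j+\lambda}
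\le\lambda^{1+r}\sum_j\frac{\langle h_k,e_j\rangle^2}{s_j^r}\le C\delta^2. \tag{S.3}
$$

By definition, $(T_n+\lambda I)(\widehat h_k-h_k)=\mathbb P_n[\xi_kU]-\lambda h_k$. Because $T_\lambda^{-1/2}(T_n+\lambda I)T_\lambda^{-1/2}=I+\Delta$, this is the same as

$$
(I+\Delta)d_k=\mathbb P_n[\xi_kW]-\lambda T_\lambda^{-1/2}h_k .
$$

By (S.2) and (S.3), the right side has norm $O_p(\delta)$, and $\|\Delta\|_{op}\le1/2$ with probability tending to one. Hence $\|d_k\|=O_p(\delta)$.

Finally, $\widehat\xi_k=\xi_k-\langle d_k,W\rangle$, so

$$
\mathbb P_n[\widehat\xi_k\widehat\xi_l]-\mathbb P_n[\xi_k\xi_l]
=\langle d_k,\mathbb P_n[W\otimes W]d_l\rangle-\langle d_k,\mathbb P_n[\xi_lW]\rangle-\langle d_l,\mathbb P_n[\xi_kW]\rangle .
$$

Here $\|\mathbb P_n[W\otimes W]\|_{op}\le\|T_\lambda^{-1}T\|_{op}+\|\Delta\|_{op}\le1+o_p(1)$. Each term is therefore an inner product of two vectors of norm $O_p(\delta)$. $\square$

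*Proof of Theorem 1.* Write $\widehat\epsilon=\widehat\xi_0$, $\widehat{\boldsymbol\eta}=(\widehat\xi_1,\dots,\widehat\xi_p)^\top$ and $\mathbf v=\boldsymbol\theta-\boldsymbol\theta_0$. A ridge fit is linear in the response, so

$$
\widehat H(\boldsymbol\theta)=\widehat h_0-\sum_{k=1}^pv_k\widehat h_k,
\qquad
Y-\langle\widehat H(\boldsymbol\theta),U\rangle-\mathbf Z^\top\boldsymbol\theta=\widehat\epsilon-\widehat{\boldsymbol\eta}^\top\mathbf v. \tag{S.4}
$$

The normal equations of (2.2) are thus

$$
\mathbb P_n[\widehat{\boldsymbol\eta}\widehat{\boldsymbol\eta}^\top](\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\mathbb P_n[\widehat{\boldsymbol\eta}\widehat\epsilon].
$$

By (1.2), $\mathbb P_n[\boldsymbol\eta\boldsymbol\eta^\top]=\Sigma_1+O_p(n^{-1/2})$. Lemma 1 and (S.1) therefore turn these equations into

$$
\{\Sigma_1+O_p(\delta)\}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\mathbb P_n[\boldsymbol\eta\epsilon]+O_p(\delta^2). \tag{S.5}
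$$

The vector $\boldsymbol\eta\epsilon$ is square integrable. It is centered, because $E[\eta_k\epsilon]=E[Z_k\epsilon]-\langle g_{0k},E[\epsilon U]\rangle=0$. Hence the right side of (S.5) is $O_p(n^{-1/2})=O_p(\delta)$. Since $\Sigma_1$ is invertible, solving (S.5) gives (2.4). As $\sqrt n\delta^2\to0$, the central limit theorem gives the normal limit.

For the functional part, (S.4) shows that

$$
T_\lambda^{1/2}(\widehat H(\boldsymbol\theta)-H_0)=d_0-\sum_{k=1}^pv_k\big(d_k+T_\lambda^{1/2}h_k\big). \tag{S.6}
$$

The vectors $T_\lambda^{1/2}h_k$ are bounded in $n$, so (S.6) has norm $O_p(\delta)$ whenever $\|\mathbf v\|=O_p(\delta)$. This holds at $\boldsymbol\theta=\widehat{\boldsymbol\theta}$, where the squared norm of (S.6) is exactly the left side of (2.3). $\square$

### S2. Proof of Theorem 2

We have $\widetilde H=\widehat H(\widetilde{\boldsymbol\theta})$. By (S.4), the vector $\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0$ minimizes

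$$
\mathbb P_n(\widehat\epsilon-\widehat{\boldsymbol\eta}^\top\mathbf v)^2+\lambda\Big\|\widehat h_0-\sum_{k=1}^pv_k\widehat h_k\Big\|^2 .
$$

Its normal equations are those of (2.2), with $\lambda\langle\widehat h_k,\widehat h_l\rangle$ added to each $\mathbb P_n[\widehat\xi_k\widehat\xi_l]$. Lemma 1, (S.3) and $\|\lambda T_\lambda^{-1}\|_{op}\le1$ give

$$
\lambda\langle\widehat h_k,\widehat h_l\rangle-\lambda\langle h_k,h_l\rangle
=\langle d_k,\lambda T_\lambda^{-1}d_l\rangle+\langle d_k,\lambda T_\lambda^{-1/2}h_l\rangle+\langle d_l,\lambda T_\lambda^{-1/2}h_k\rangle=O_p(\delta^2).
$$

Since $r\le1$, we have $\lambda=O(\delta)$, and (S.5) is replaced by

$$
\{\Sigma_1+O_p(\delta)\}(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)=\mathbb P_n[\boldsymbol\eta\epsilon]+\lambda\mathbf b+O_p(\delta^2).
$$

The right side is $O_p(\delta)$. Solving gives (3.1) and $\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0\|=O_p(\delta)$, and (S.6) then gives (2.3) for $\widetilde H$.

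By (3.1),

$$
\sqrt n(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)-\sqrt n\lambda\,\Sigma_1^{-1}\mathbf b\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
$$

The deterministic shift can be dropped without changing the limit exactly when it tends to zero. Since

$$
\sqrt n\lambda\asymp n^{\{1-(1-r)\alpha\}/\{2(1+r)\alpha+2\}},
$$

this happens if and only if $\mathbf b=0$ or $r<1-1/\alpha$. $\square$
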